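# SINGULAR SYMMETRIES OF MIXTURE-OF-EXPERTS: DENSE GATING IS TAME, SPARSE GATING IS WILD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two nondegenerate Mixture-of-Experts (MoE) layers that compute the same function have the same gate, up to a permutation and a translation. Equivalences outside this description are called *singular symmetries*, and they have been known mainly through examples. We determine how complicated they can be, with no assumption on the weights. For a given function, consider the routers of its smallest realizations, modulo the standard symmetries. Under dense gating this space is always finite. Under Top-$K$ gating, for every $K\ge1$, it can be homeomorphic to any compact semialgebraic set. For $K\ge2$ this already happens with constant experts, so the gate alone is responsible. Consequently, lossless expert pruning is hard for the existential theory of the reals, and the smallest version of a rational model may require gate weights that cannot be expressed by radicals.

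## 1 INTRODUCTION

A neural network is stored as a weight vector but used as a function. Methods that read or edit weights therefore depend on knowing which weight vectors are *functionally equivalent*. For nondegenerate weights, the answer is often an orbit of an explicit group. This is known for tanh networks (Sussmann, 1992; Fefferman & Markel, 1993), multihead attention (Tran et al., 2025) and deep single-head attention (Konda, 2026). For shallow tanh networks, even the degenerate equivalence classes have an explicit description (Farrugia-Roberts, 2023).

The paper *Equivariant Metanetworks for Mixture-of-Experts Weights*, cited below as [EMW], carries out this program for MoE layers. Under nondegeneracy assumptions on both models, it shows that dense gating and Top-$K$ gating with $K\ge2$ have the same symmetry group. It then builds one metanetwork for both. Its Remarks B.8 and C.9 give one example each of a further equivalence, which it calls a singular symmetry. It leaves the hidden symmetries of Top-1 gating open. Statistical recovery results for Top-$K$ models with $K\ge2$ also assume separated experts (Nguyen et al., 2026).

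This leaves a basic question: can a manageable list of exceptional moves complete the theory? The question is relevant because some architectures repeat a null expert by design (Kilian et al., 2026). We show that the dense case is tightly constrained. In the sparse case, a complete classification would have to contain the solution sets of all bounded polynomial systems.

Results of this form go back to Mnëv (1988). The closest are the universality theorems for nonnegative factorizations (Shitov, 2016) and nested polytopes (Dobbins et al., 2019), whose encoding of arithmetic we adapt. Bertschinger et al. (2023) prove algebraic universality for fitting a ReLU network to a finite data set. Our setting has a different obstacle. The function is prescribed on the *entire* input space, so the free weights must be constrained by the function without ever influencing it.

**Contributions.**

1. Section 2 defines the space $\mathcal M(\theta)$ of minimal routers of a function, which records singular symmetries.
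2. Section 3 proves that $\mathcal M(\theta)$ is finite under dense gating. It then gives our main result: under Top-$K$ gating, including Top-1, it can be any compact semialgebraic set.
3. Section 4 derives the complexity of lossless pruning and an obstruction for metanetworks.

The main proofs are in the Appendix.

## 2 WEIGHT SPACE OF MIXTURE-OF-EXPERTS AND ITS MINIMAL ROUTERS

### 2.1 Background on Mixture-of-Experts

Let $\sigma$ be the ReLU. An *expert* of hidden width $D_e$ is a map
$$E(x)=\sigma(xW^{(A)}+b^{(A)})W^{(B)}+b^{(B)}$$
from $\mathbb R^D$ to $\mathbb R^D$. We allow $D_e=0$, which gives constant experts. The image of an expert lies in an affine subspace of dimension at most $D_e$.

A model $\theta\in\Theta(n)$ consists of $n$ experts $E_i$ and $n$ *scores* $\ell_i(x)=\langle w_i,x\rangle+b_i$. We call $(\ell_i)_i$ its *gate* and $(w_i)_i$ its *router*. It computes
$$x\longmapsto \frac{\sum_{i\in T(x)}e^{\ell_i(x)}E_i(x)}{\sum_{i\in T(x)}e^{\ell_i(x)}}. \tag{1}$$
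Under dense gating, $T(x)$ contains all indices. Under Top-$K$ gating, it contains the indices of the $K$ largest scores, with ties going to smaller indices.

### 2.2 Group Action and the Space of Minimal Routers

Fix $D$, $D_e$ and the gating rule. Two models, possibly of different sizes, are *equivalent* if their maps agree almost everywhere. A model is *minimal* if no equivalent model has fewer experts.

The group $\mathcal G(n)$ of [EMW] permutes the experts and adds one affine function to all scores. For $K=1$ we enlarge it by the common positive rescalings of the scores.

**Definition 2.1.** $\mathcal M(\theta)$ is the set of routers of the minimal models equivalent to $\theta$, taken modulo this group, with the quotient topology.

If the group explains all equivalences, $\mathcal M(\theta)$ is a point. Minimality excludes uninformative freedom, such as moving an expert that is never selected.

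## 3 FUNCTIONAL EQUIVALENCE WITHOUT ASSUMPTIONS

### 3.1 Singular Symmetries in Mixture-of-Experts

**Theorem 3.1** (Dense gating is tame). *Let $\theta\in\Theta(n)$ be any dense model.*

1. *$\mathcal M(\theta)$ has at most $n^{3n}$ points.*
2. *In a minimal model equivalent to $\theta$, every difference $\widehat w_j-\widehat w_{j'}$ is an integer combination of the differences $w_i-w_{i'}$.*
3. *Suppose $D_e=0$ and fix the router of such a model. The possible vectors $\mathrm{softmax}(\widehat b)$ form a relatively open convex polytope, and each of them determines the experts.*

The proof is in Appendix A.

### 3.2 Singular Symmetries in Sparse Mixture-of-Experts

**Theorem 3.2** (Sparse gating is wild). *Let $K\ge2$ and $D_e\ge0$, or let $K=1$ and $D_e\ge3$. Let $S\subset\mathbb R^d$ be a compact set defined by finitely many non-strict polynomial inequalities over $\mathbb Q$.*

*There are integers $D,n$, a Top-$K$ model $\theta_*$ with rational weights, and models $\theta_s\in\Theta(n)$ for $s\in S$, all with zero gate biases, such that:*

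1. *The weights of $\theta_s$ are rational functions of $s$ over $\mathbb Q$, and $\theta_s$ agrees with $\theta_*$ at every input.*
2. *If $\widehat\theta$ has at most $n$ experts and is equivalent to $\theta_*$, then it has exactly $n$ experts. Its gate is that of $\theta_s$, up to $\mathcal G(n)$, for a unique $s\in S$. The coordinates of $s$ lie in the field generated by the router entries of $\widehat\theta$.*
3. *If $S$ is nonempty, then $s\mapsto\theta_s$ induces a homeomorphism $S\cong\mathcal M(\theta_*)$.*

The proof is in Appendices B and C.

**Corollary 3.3.** *For $K$ and $D_e$ as above, every nonempty compact semialgebraic set is homeomorphic to some $\mathcal M(\theta)$. This includes every finite simplicial complex and every compact smooth manifold.*

*Proof.* These spaces can be triangulated. A finite complex is cut out of the standard simplex by the equations $\prod_{i\in I}s_i=0$, where $I$ ranges over its non-faces. ∎

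**The mechanism.** Most scores in our models can be read off from the function. Among them are some *tests*. There is a region in which the tests must not be selected, because their experts would give the wrong output. The remaining experts have to outscore the tests there, while staying unselected wherever their scores could be observed. This traps the convex hull of the available scores between two polytopes, and such nesting conditions can encode addition and multiplication.

### 3.3 Remarks on Singular Symmetries

*Remark 3.4* (No larger group suffices). Let $S$ be the disjoint union of a point and a segment. The routers of the minimal models then form a set with connected components of different dimensions. No group of homeomorphisms has such a set as an orbit.

*Remark 3.5* (Scope). Our models violate the assumptions of [EMW, Theorem 3.4], so the two results are consistent. Theorem 3.2 is a worst-case statement, and $D$ grows with the description of $S$.

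## 4 LOSSLESS PRUNING AND METANETWORKS

### 4.1 Lossless Pruning

Fix $D_e$ and the gating rule. An instance of *lossless pruning* is an integer $n$ and a model with rational weights and zero gate biases. The question is whether an equivalent model with real weights and at most $n$ experts exists. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the solvability of polynomial systems over $\mathbb R$.

**Theorem 4.1** (Complexity of pruning).

1. *Under dense gating, lossless pruning is NP-hard for every $D_e\ge0$.*
2. *Under Top-$K$ gating, with $K,D_e$ as in Theorem 3.2, it is $\exists\mathbb R$-hard. So is deciding whether $\mathcal M(\theta)$ has more than one point, even for rational $\theta$ promised to be minimal.*
3. *Suppose $D_e=0$ and the pruned model must also have zero gate biases. Then lossless pruning is NP-complete under dense gating and $\exists\mathbb R$-complete for each $K\ge2$.*

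The proof is in Appendix D.

### 4.2 An Obstruction for Metanetworks

**Corollary 4.2.** *Let $K,D_e$ be as in Theorem 3.2. For every real algebraic number $a$, there is a rational Top-$K$ model such that the router entries of any equivalent minimal model generate a field containing $a$.*

*Proof.* Define $S=\{a\}$ by its minimal polynomial and a rational isolating interval. ∎

Take $a$ to be the real root of $t^5-t-1$, which is not expressible by radicals. Consider any metanetwork with rational parameters built from arithmetic, radicals and comparisons. This covers ReLU, normalization and the polynomial layers of [EMW]. At no size can it map this one model to a minimal equivalent model. Under dense gating, in contrast, Theorem 3.1 shows that a minimal router can always be chosen rational when the given router is.

## 5 CONCLUSION

Dense and sparse gating share a symmetry group on nondegenerate weights, but their full equivalence relations are very different. A dense function has finitely many minimal routers up to symmetry. The minimal routers of a single sparse layer can reproduce any compact semialgebraic set. Our proof does not cover Top-1 gating with $D_e\le2$. It also leaves open whether wildness occurs in a fixed input dimension.

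## REFERENCES

- [EMW] *Equivariant Metanetworks for Mixture-of-Experts Weights.* Manuscript.
- M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is ∃ℝ-complete. STOC, 2018.
- D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber. Training fully connected neural networks is ∃ℝ-complete. NeurIPS, 2023.
- M. G. Dobbins, A. Holmsen, T. Miltzow. A universality theorem for nested polytopes. arXiv:1908.02213, 2019.
- J. Erickson, I. van der Hoog, T. Miltzow. Smoothing the gap between NP and ∃ℝ. FOCS, 2020.
- M. Farrugia-Roberts. Functional equivalence and path connectivity of reducible hyperbolic tangent networks. NeurIPS, 2023.
- C. Fefferman, S. Markel. Recovering a feed-forward net from its output. NeurIPS, 1993.
- M. Garey, D. Johnson. *Computers and Intractability.* Freeman, 1979.
- M. Giesbrecht, D. Roche, H. Tilak. Computing sparse multiples of polynomials. *Algorithmica*, 2012.
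- M. Kilian, O. Mkrtchyan, L. Zettlemoyer, A. Shrivastava, A. Aghajanyan. Improving MoE compute efficiency by composing weight and data sparsity. arXiv:2601.15370, 2026.
- P. V. Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620, 2026.
- N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. Lecture Notes in Mathematics 1346, 1988.
- H. Nguyen, D. Le, A. Rinaldo, N. Ho. When does sparse routing help? arXiv:2611.01602, 2026.
- K. Przesławski, D. Yost. More indecomposable polyhedra. *Extracta Mathematicae*, 2016.
- Y. Shitov. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068, 2016.
- H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 1992.
- V.-H. Tran et al. Equivariant neural functional networks for Transformers. ICLR, 2025.

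# APPENDIX

## A SINGULAR SYMMETRIES IN MIXTURE-OF-EXPERTS

### A.1 Auxiliary Results

We use formal monomials $X^w$, $w\in\mathbb R^D$, with $X^wX^{w'}=X^{w+w'}$. To a finite family of scores and experts, associate
$$Q=\sum_i e^{b_i}X^{w_i},\qquad P_x=\sum_i e^{b_i}E_i(x)X^{w_i}.$$
The first lemma restates the opening steps of the proof of [EMW, Theorem B.7].

**Lemma A.1.** *Two families have the same softmax average on an open set $O$ if and only if*
$$P_x\widehat Q=\widehat P_xQ\quad\text{for every }x\in O. \tag{2}$$

*Proof.* Substituting $X^w=e^{\langle w,x\rangle}$ gives sufficiency. Conversely, clear denominators on a ball where all experts are affine. Exponentials of distinct linear forms are linearly independent over polynomials [EMW, Lemma B.2], so (2) holds on that ball. The union of such balls is dense in $O$, and the experts are continuous. ∎

**Lemma A.2.** *Suppose two families of $K$ members have the same softmax average on a nonempty open set $O$. Assume that $w_1,\dots,w_K$ are affinely independent, and that some output coordinate is identically $1$ for $E_1$ and $0$ for the other $E_i$. Then, after reindexing, $\widehat\ell_i=\ell_i+\gamma$ for one affine function $\gamma$, and $\widehat E_i=E_i$ on $O$.*

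*Proof.* At any point of $O$, that coordinate of (2) reads $e^{b_1}X^{w_1}\widehat Q=\widehat p\,Q$, where $\operatorname{supp}\widehat p\subseteq\operatorname{supp}\widehat Q$. Hence $\widehat Q=HQ$ for some $H$ with $\operatorname{supp}H+w_1\subseteq\operatorname{supp}\widehat Q$.

For each $i$, choose a linear functional with unique maximizer $w_i$ on $\operatorname{supp}Q$ and a unique maximizer $p_i$ on $\operatorname{supp}H$. The point $p_i+w_i$ has only one decomposition in $\operatorname{supp}H+\operatorname{supp}Q$. These are therefore $K$ distinct points of $\operatorname{supp}\widehat Q$, and they exhaust it.

For $p\in\operatorname{supp}H$ we get $p+w_1=p_i+w_i$ for some $i$. Uniqueness of the decomposition gives $i=1$ and $p=p_1$. So $H$ is a monomial with a positive coefficient, and (2) gives $\widehat P_x=HP_x$. ∎

### A.2 Proof of Theorem 3.1

Let $\widehat\theta$ be minimal and equivalent to $\theta$. Equation (2) says
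$$\sum_{i,j}e^{b_i+\widehat b_j}\big(E_i(x)-\widehat E_j(x)\big)X^{w_i+\widehat w_j}=0. \tag{3}$$
Join $j$ and $j'$ when $\widehat w_j-\widehat w_{j'}=w_i-w_{i'}$ for some $i,i'$. Terms from different components of this graph have different exponents. Each component therefore satisfies (3) on its own, and is a model equivalent to $\theta$. By minimality the graph is connected, which proves item 2.

Order the at most $n$ experts so that each one after the first is joined to an earlier one. Translate the first gate vector to $0$. Each later vector has at most $n\cdot n^2$ possibilities, which proves item 1.

If $D_e=0$, the $\widehat w_j$ are distinct, since constant experts with equal gate vectors can be merged. Equation (3) is linear and homogeneous in the unknowns $(e^{\widehat b_j},e^{\widehat b_j}\widehat E_j)$. The possible vectors $(e^{\widehat b_j})_j$ are thus the positive points of a linear subspace. Finally, (2) determines $\widehat P$ from $\widehat Q$. This proves item 3. ∎

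## B ENCODING POLYNOMIAL SYSTEMS BY SCORES

This appendix gives the variant of nested-polytope universality that our proof needs. The device of confining a point to a segment with two copies of a constraint follows Dobbins et al. (2019).

### B.1 Constraints and Their Polytopes

Translate $S$ by an integer vector into $[1,\infty)^d$. Write each inequality as $g^-\le g^+$, where $g^\pm$ are nonzero polynomials with positive coefficients. Evaluate these by additions and multiplications, and assign a variable to every coordinate, constant and intermediate value. Copy variables, using two opposite inequalities, so that no constraint mentions a variable twice.

This gives variables $\tau_1,\dots,\tau_k$ and constraints of the last four types in the table below. Choose an integer $R$ such that all constants, and all values taken over $S$, lie in $[1/R,R]$. Add **two copies** of the range constraint for each variable, and call the full list $C$. Its solutions $\tau$ correspond bijectively to the points $s\in S$. Here $\tau$ is polynomial in $s$, and $s$ is read from the first $d$ variables.

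Introduce coordinates $y=(y_a)_{a\le2k}=(\alpha_1,\beta_1,\dots,\alpha_k,\beta_k)$. To each constraint attach the following family of linear forms in $y$, with $\kappa,\kappa'$ ranging over $[1/R,R]$. Each pair gives the coefficients of $(\alpha_i,\beta_i)$ for one variable of the constraint. All other coefficients are zero.

| Constraint | Coefficient pairs |
|---|---|
| $\tau_i\in[1/R,R]$ | $(1,\kappa)$ |
| $\tau_i=\kappa_0$ | $(1,\kappa_0)$ |
| $\tau_i\le\tau_j$ | $(1,\kappa),(1,\kappa')$ with $\kappa\le\kappa'$ |
| $\tau_i+\tau_j=\tau_l$ | $(1,\kappa),(1,\kappa'),(1,\kappa+\kappa')$ |
| $\tau_i\tau_j=\tau_l$ | $(1,\kappa),(\kappa,\kappa'),(1,\kappa')$ |

Divide each form by the sum of its coefficients. The result is a rational polytope $Z_c$ with at most four vertices. Put
$$h_i^\tau=\frac{\alpha_i+\tau_i\beta_i}{1+\tau_i}.$$
A form in $Z_c$ is a convex combination of the $h_i^\tau$ exactly when each of its pairs has ratio $\tau_i$. Hence, for $\tau\in[1/R,R]^k$,
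$$\tau\text{ satisfies }c\iff Z_c\cap\operatorname{conv}(h_1^\tau,\dots,h_k^\tau)\neq\emptyset. \tag{4}$$

### B.2 The Core Scores

Add coordinates $(\eta_c)_{c\in C}$ and $r$. For $c\in C$ and each vertex $\zeta$ of $Z_c$, define
$$f_{c,\zeta}=2\eta_c-\zeta(y),\qquad t_c=\eta_c+r,\qquad t'_c=\eta_c+2r.$$
The $t_c$ are the *tests*. Let $\Gamma(y,\eta,r)$ be the maximum of all $y_a$, $f_{c,\zeta}$, $t_c$ and $t'_c$.

Call a list of scores *admissible* if it is $(y_a)_{a\le2k}$, or $(h_i^\tau)_{i\le k}$ for a solution $\tau$.

**Lemma B.1.** *Every member of an admissible list is at most $\max_a y_a$. At every point, each $\eta_c$ is at most some $f_{c,\zeta}$ or some member of the list.*

*Proof.* The first claim is immediate. For the second, choose $\zeta\in Z_c$ in the convex hull of the list, using (4) when the list is $(h_i^\tau)$. Then $\eta_c=\frac12(2\eta_c-\zeta)+\frac12\zeta$ is a convex combination of the stated scores. ∎

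The converse allows extra coordinates $\xi$, which may be absent.

**Lemma B.2.** *Let $\mathcal H$ be a list of at most $k$ affine functions of $(y,\eta,r,\xi)$. Assume:*

1. *each member is at most $\Gamma$ when $\xi=0$;*
2. *there is no point with $r<0$ at which one test strictly exceeds all other tests, all $f_{c,\zeta}$ and all members of $\mathcal H$.*

*Then $\mathcal H=(h_1^\tau,\dots,h_k^\tau)$, up to order, for a solution $\tau$.*

*Proof.* **Step 1: the nesting condition.** Let $\Pi$ be the convex hull of the forms $y_a$ and $f_{c,\zeta}$. It contains every $\eta_c$, so $\Gamma(y,\eta,0)$ is its support function. By assumption 1, each $\varphi\in\mathcal H$ has $\varphi(0)\le0$, and its linear part $\bar\varphi$ in $(y,\eta)$ lies in $\Pi$. Let $\mathcal H_0$ consist of the members with $\varphi(0)=0$.

We claim that, on $r=0$, each $\eta_c$ is a convex combination of the $f$'s and the members of $\mathcal H_0$. Otherwise, separation gives a point $(y,\eta,\xi)$ at which $\eta_c$ exceeds all of them. Perturb it to make the $\eta$-coordinates distinct, and replace $c$ by the index of the largest. Scale the point towards $0$ until the members outside $\mathcal H_0$ are also below $\eta_c$. A small $r<0$ now contradicts assumption 2.

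**Step 2: locating the members.** Fix such a combination for each $c$, and expand each $\bar\varphi$ used in it in the generators of $\Pi$. Comparing $\eta$-coefficients shows that, among the $f$'s, only the $f_{c,\zeta}$ occur, with total weight $\frac12$. Comparing $y$-coefficients then shows that only the $y_a$ belonging to variables of $c$ occur. Thus at least one member is used, and each one used satisfies
$$\bar\varphi\in\Pi_c:=\operatorname{conv}\big(\{f_{c,\zeta}\}_\zeta\cup\{\alpha_i,\beta_i: i\text{ occurs in }c\}\big).$$

Let $c_i,c_i'$ be the two range constraints of $\tau_i$. The $k$ sets $\Pi_{c_i}\cup\Pi_{c_i'}$ are disjoint, since their forms involve disjoint coordinates and have coefficient sum $1$. So $\mathcal H=\mathcal H_0$ has exactly one member $\varphi_i$ for each set. It is used for both $c_i$ and $c_i'$, which gives
$$\bar\varphi_i\in\Pi_{c_i}\cap\Pi_{c_i'}=[\alpha_i,\beta_i].$$

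The combination for an arbitrary $c$ now says that $Z_c$ meets $\operatorname{conv}(\bar\varphi_1,\dots,\bar\varphi_k)$. The range constraints give $\bar\varphi_i=h_i^\tau$ with $\tau_i\in[1/R,R]$. By (4), $\tau$ is a solution.

**Step 3: the other coefficients.** The combination for $c_i$ uses only $\varphi_i$ and some $f$'s, so $\varphi_i$ does not depend on $\xi$. At $y=0$, $\eta=(-1,\dots,-1)$ and small $|r|$, we have $\Gamma=0$. Assumption 1 therefore forces the $r$-coefficient of $\varphi_i$ to vanish. ∎

## C SINGULAR SYMMETRIES IN SPARSE MIXTURE-OF-EXPERTS

Each construction has $N$ pairwise distinct *fixed* scores and an admissible list of *free* scores. The list $(y_a)$ defines $\theta_*$. The list $(h_i^\tau)$ defines $\theta_s$, where $\tau$ corresponds to $s$. Put $n=N+k$.

Throughout, $\widehat\theta$ has at most $n$ experts and is equivalent to $\theta_*$. Both proofs follow this outline:

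1. Show that the function does not depend on the admissible list.
2. Show that, after a group action, $\widehat\theta$ contains every fixed score.
3. Apply Lemma B.2 to its remaining scores, which we call *spare*.

### C.1 The Case $K\ge2$

**Construction.** Put $m=k+K$. Besides $(y,\eta,r)$, the input has coordinates
$$v_1,\dots,v_{K-1},\quad \mu_1,\dots,\mu_m,\quad q_0,\dots,q_m,\quad \xi_1,\dots,\xi_K,\quad z\in\mathbb R^{D_e}.$$

The *shields* with *base* $\ell$ are the $2K$ scores $\ell\pm\xi_p$, $1\le p\le K$. At every input, at least $K$ of them are $\ge\ell$. The fixed scores are:

- the *markers* $\mu_j$ and the tests $t_c$;
- the scores $f_{c,\zeta}$, $t_c'$ and $v_l$;
- the shields with bases $\mu_j-q_j$ ($1\le j\le m$), $\ 2t_c-v_l-q_0$ (all $c,l$), and $y_a+q_j$ (all $a$, $0\le j\le m$).

Each expert outputs $(\sigma(z),e)$, padded with zeros, where $e$ is a constant *label*. Every marker and test has its own standard basis vector as label. All other experts, including the free ones, have label $0$. We call these *null* and list them first, so that they win ties.

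**Step 1: the function does not depend on the free scores.** If some $q_j>0$, then $K$ shields with a base $y_a+q_j$ strictly exceed every free score. No free expert is selected.

Suppose instead that all $q_j\le0$. Each marker loses to $K$ shields with base $\mu_j-q_j$. For a test $t_c$ there are two cases.

- If some $v_l\le t_c$, it loses to $K$ shields with base $2t_c-v_l-q_0$.
- Otherwise it loses to all $K-1$ scores $v_l$ and to one more null expert. This is $t_c'$ if $r\ge0$, and is supplied by Lemma B.1 if $r<0$.

Hence
$$\text{the output is }(\sigma(z),0)\text{ whenever all }q_j\le0. \tag{5}$$
This proves item 1 of Theorem 3.2.

**Step 2a: reading scores from the function.** A *zone* is a nonempty open convex set, invariant under translations in $z$, on which $\theta_*$ has three properties:

- one and the same score is strictly largest throughout;
- the selected gate vectors are affinely independent;
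- a marker or test is always selected.

Near almost every point of a zone, both models have constant selected sets, and Lemma A.2 applies. The gap between the two largest scores is therefore the same in both models. By continuity this holds throughout the zone, where the gap is positive. So the top index of $\widehat\theta$ is constant there, and the shift $\gamma$ of Lemma A.2 is a *single* affine function on the zone.

Suppose an expert of $\widehat\theta$ equals $(\sigma(z),e)$ on an open subset of $\{z>0\}$. Its image lies in an affine space of dimension at most $D_e$, which must then be $\mathbb R^{D_e}\times\{e\}$. Its label coordinates thus equal $e$ everywhere, and we say that it *carries* $e$.

**Step 2b: null scores and markers.** Consider
$$U=\{\mu_1>\dots>\mu_{K-1}>\text{all other fixed scores}\}.$$
Here $q_1>0$, so no free expert is selected. The $K$-th selected score involves a coordinate other than $\mu_1,\dots,\mu_{K-1}$, which gives affine independence. We check that every fixed null score, and every marker $\mu_j$ with $j\ge K$, is $K$-th on an open part of $U$. In particular, $U$ is a zone.

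Start with all $q_j=1$ and all other coordinates $0$. For the moment, ignore $\mu_j$ and $\mu_j-q_j$ for $j<K$. For large $L$, the following changes make the indicated score or base strictly largest.

| Score or base | Changes |
|---|---|
| $f_{c,\zeta}$ | $\eta_c=L$, all $v_l=L$, and a fixed $y$ at which $\zeta$ is the unique minimizer over $Z_c$ |
| $t_c'$ | $r=L$, $\eta_c=1$, all $v_l=L$ |
| $v_l$, or $\mu_j$ with $j\ge K$ | that coordinate equals $L$ |
| $\mu_j-q_j$ with $j\ge K$ | $q_j=-L$ |
| $y_a+q_j$ | $y_a=1$, $q_j=L$ |
| $2t_c-v_l-q_0$ | $q_0=-L$, $\eta_c=1$, $v_l=-1$ |

Now place $\mu_1>\dots>\mu_{K-1}$ above the winning value, within distance less than $1$ of it. The ignored bases stay below that value.

To expose a base $\mu_j-q_j$ with $j<K$, place these $K-1$ markers in $(L,L+1)$, keep $q_j=1$, and set the other $q$'s to $2$. Finally, a small $\xi$ along a signed coordinate axis singles out any desired shield of a winning base.

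Subtract the shift of $U$ from all scores of $\widehat\theta$. By Step 2a, for each marker and each fixed null score, $\widehat\theta$ has an expert with exactly that score, carrying the corresponding label. We *designate* one such expert for each.

**Step 2c: tests.** Fix a test $c$ and a marker $j$. Take
$$r=\mu_j=10,\qquad q_0=q_j=2,\qquad v_{K-1}=9,$$
with $v_l=100(K-l)$ for $l<K-1$, with $\eta_{c'}=-100$ for $c'\ne c$, and with all other coordinates $0$.

The $K-1$ largest scores are $v_1,\dots,v_{K-2}$ and $t_c'=20$. Next come $t_c=\mu_j=10$, and every other score is at most $9$. A small neighborhood, extended in $z$, is a zone $O_{c,j}$. Each of $t_c$ and $\mu_j$ is selected on an open part of it.

So every test label is carried by an expert of $\widehat\theta$. Together with Step 2b, this accounts for $N$ experts. At most $k$ marker labels can therefore be carried more than once. Call the other markers *good*. There are at least two.

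For good $j$, the expert matched with $\mu_j$ in any zone must be the designated one, so the shift of that zone is zero. Applied to $O_{c,j}$, this gives an expert with score $t_c$ carrying the label of test $c$. Designate it. At most $k$ spare experts remain.

**Step 3a: bounding the spare scores.** For good $j$, let $W_j$ be the set where
$$v_1>v_l\ \ (l>1),\qquad\text{every }v_l>\mu_j>\text{all other fixed scores}.$$
It is nonempty, as the points constructed below show, and $q_j>0$ on it. So it is a zone with shift zero. The $K$-th score of $\widehat\theta$ there is $\mu_j$, and the $K-1$ designated scores $v_l$ exceed it. Every spare score $\varphi$ consequently satisfies
$$\varphi\le\mu_j\quad\text{on }W_j. \tag{6}$$
In particular, $\varphi$ does not depend on $z$.

Let $\delta$ be the direction with entries $-1$ on all $q$'s, $-3$ on all $\mu$'s, $4$ on $v_1$, $3$ on the other $v$'s, and $0$ elsewhere. Write $\delta=\delta_j+\delta_j'$, where $\delta_j'$ is its $(q_j,\mu_j)$-part.

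Moving along $\delta_j$ preserves $W_j$ and fixes $\mu_j$. So does moving along any nearby direction supported on the same coordinates. By (6), the slope of $\varphi$ along $\delta_j$ is negative unless $\varphi$ is independent of those coordinates. For another good marker $j'$, moving along $\delta_j'$ preserves $W_{j'}$ and fixes $\mu_{j'}$. The slope along $\delta_j'$ is therefore nonpositive.

Exchanging $j$ and $j'$ gives a dichotomy. Either $\varphi$ has negative slope along $\delta$, or it is independent of $q,\mu,v$. Let $\mathcal H$ be the list of spare scores of the second kind.

Given $(y,\eta,r)$ and $\varepsilon>0$, set $\xi=0$, $q_j=\varepsilon$ and $\mu_j=\Gamma+2\varepsilon$, and move far along $\delta_j$. The resulting point lies in $W_j$. So (6) gives assumption 1 of Lemma B.2.

**Step 3b: suppressing the tests.** Suppose assumption 2 of that lemma fails at some point, with winning test $t_c$. Since $r<0$, this test also exceeds every $t'_{c'}$.

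Move far along $\delta$. The $v_l$ tend to $+\infty$. All markers, all shields and all spare scores outside $\mathcal H$ tend to $-\infty$. Thus, on an open set with all $q_j<0$, the model $\widehat\theta$ selects the designated experts of $v_1,\dots,v_{K-1},t_c$. Its output has a positive label coordinate, contradicting (5).

Lemma B.2 now shows that there are exactly $k$ spare scores, namely $h_1^\tau,\dots,h_k^\tau$ for a solution $\tau$.

### C.2 The Case $K=1$

A Top-1 output contains no softmax weights, so scores must be recovered from cell boundaries. The next lemma is in the spirit of vertex bounds for decomposable polytopes (see Przesławski & Yost, 2016).

**Lemma C.1.** *Let $M\ge1$ and $m\ge2M+3$. On $\mathbb R^m$, let $u_1,\dots,u_m$ be the coordinates and $u_0$ a constant, and put $C_i=\{u_i=\max_l u_l\}$ for $0\le i\le m$. Let $\Phi$ be a maximum of at most $m+M$ affine functions. If each full-dimensional linearity cell of $\Phi$ lies in some $C_i$, then $\Phi=\gamma+\lambda\max_l u_l$ with $\gamma$ affine and $\lambda>0$.*

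*Proof.* Let $I$ be the set of $i$ for which $\Phi$ equals a single affine function $\Phi_i$ on $C_i$. Counting cells gives $|I|\ge m+2-M>\max(M,2)$. It also shows that each $C_i$ contains at most $M$ cells.

For distinct $a,b\in I$, continuity across the common facet gives $\Phi_a-\Phi_b=\lambda_{ab}(u_a-u_b)$ with $\lambda_{ab}>0$. Summing around triples shows that all $\lambda_{ab}$ are equal. Hence $\Phi_a=\gamma+\lambda u_a$ for all $a\in I$.

Suppose $i\notin I$. For each $a\in I$, some cell in $C_i$ has a facet in $C_i\cap C_a$. Its affine function has the form
$$\gamma+\lambda u_i+\nu_a(u_a-u_i).$$
If all $\nu_a$ were nonzero, these would be $|I|>M$ distinct functions. So some $\nu_a=0$, and $\Phi\ge\gamma+\lambda u_i$ everywhere.

The convex function $\Phi-\gamma-\lambda u_i$ vanishes on at least two facets of the simplicial cone $C_i$. Their convex hull is $C_i$, so the function vanishes on all of $C_i$. This contradicts $i\notin I$. ∎

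**Construction.** Besides $(y,\eta,r)$, use coordinates $q_1,q_2,u_1,\dots,u_m$. Add unused coordinates $z$ to make $D$ large enough for the outputs below. The fixed scores are
$$f_{c,\zeta},\qquad t_c,\qquad y_a+q_1,\qquad y_a+q_2,\qquad u_1,\dots,u_m.$$
Write $n=m+M$, where $M$ does not depend on $m$, and choose $m=2M+3$.

Let $e_0$, $e_i$ and $e_{c,p}$ be distinct standard basis vectors. The experts are
$$
\begin{aligned}
\text{free:}&\quad\sigma(-r)e_0,\\
\text{fixed non-test }i:&\quad\sigma(-r)e_0+\big(\sigma(q_1)+\sigma(q_2)\big)e_i,\\
\text{test }c:&\quad\sigma(q_1)e_{c,1}+\textstyle\sum_{p=2}^{D_e}\sigma(q_2-p+2)e_{c,p}.
\end{aligned}
$$
Each uses at most $D_e$ neurons.

**Step 1: the function does not depend on the free scores.** If some $q_j>0$, no free expert is selected. If $q_1,q_2\le0$, every non-test outputs $\sigma(-r)e_0$. A test then outputs $0$, which is the same value when $r\ge0$. When $r<0$, no test is selected, by Lemma B.1. This proves item 1.

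**Step 2: recovering the fixed scores.** Write $x=(x',u)$ and $V=\{x':\max(q_1,q_2)>0\}$. Let $F$ be the maximum of the fixed scores, and $\widehat F$ the maximum of the scores of $\widehat\theta$.

Fix $x'\in V$, and let $u_0$ be the largest fixed score other than the $u_l$. On the slice $\{x'\}\times\mathbb R^m$, the output of $\theta_*$ takes $m+1$ distinct constant values on the interiors of the $C_i$. For almost every $x'$, the two models agree almost everywhere on this slice. Since experts are continuous, each linearity cell of $\widehat F(x',\cdot)$ then lies in one $C_i$. Lemma C.1 gives
$$\widehat F(x',\cdot)=\gamma_{x'}+\lambda_{x'}F(x',\cdot).$$

For each such slice, choose $m+1$ experts supplying the pieces. Their $u$-gradients are the vertices of a positively scaled translate of the standard simplex. Any two slices share at least $m+2-M\ge2$ of these experts. Two such simplices with a common edge coincide. So $\lambda_{x'}=\lambda$ is constant, and a shared expert belongs to the same $C_i$ on both slices.

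Choose a reference slice at which distinct affine functions $\widehat\ell_j(\cdot,0)$ take distinct values. Its experts for $C_1,\dots,C_m$ then have scores $\gamma+\lambda u_l$, for a single affine function $\gamma$ on $\mathbb R^D$. Every other slice shares one of them. Hence $\widehat F=\gamma+\lambda F$ on $V\times\mathbb R^m$, first almost everywhere and then everywhere by continuity. Normalize to $\gamma=0$ and $\lambda=1$.

Each fixed score is strictly largest somewhere in $V\times\mathbb R^m$:

- for $f_{c,\zeta}$, expose $\zeta$ with $y$ and take $\eta_c$ large;
- for $t_c$, make $\eta_c$ the largest $\eta$-coordinate and take $r$ large;
- for $y_a+q_j$, make $y_a$ the largest $y$-coordinate and take $q_j$ large;
- for $u_l$, take $u_l$ large.

So every fixed score occurs in $\widehat\theta$. Designate one expert for each.

**Step 3: the spare scores.** A spare score is at most $F$ on $V\times\mathbb R^m$. It is therefore independent of $z$. Its coefficients on $q_1,q_2,u$ are nonnegative, because any one of these coordinates can tend to $-\infty$ within that set while $F$ stays bounded.

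Let $\mathcal H$ consist of the spare scores for which all these coefficients vanish. Letting $q_1\downarrow0$ and $q_2,u\to-\infty$ gives assumption 1 of Lemma B.2.

Suppose assumption 2 fails at some point, with winning test $t_c$. Then no spare score equals $t_c$. The designated expert is thus the only one with this score, and it equals test expert $c$ wherever $t_c$ is the unique largest fixed score in $V\times\mathbb R^m$.

Every $q$ with a positive entry occurs in that region, for $r$ large. The corresponding outputs affinely span the $D_e$-dimensional space $\operatorname{span}_p(e_{c,p})$. So the $e_0$-coordinate of this expert vanishes everywhere.

Return to the point where assumption 2 fails, and send $q_1,q_2,u\to-\infty$. This expert is then selected on an open set where the required output is $-re_0\ne0$, a contradiction. Lemma B.2 again identifies the spare scores as $h_1^\tau,\dots,h_k^\tau$.

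### C.3 Completion of the Proof of Theorem 3.2

In both cases, $\widehat\theta$ has exactly $n$ experts, and its gate is that of some $\theta_s$ up to $\mathcal G(n)$.

Normalize a router by translating its smallest entry in each coordinate to $0$. For $K=1$, also rescale so that its largest entry is $1$. For the models $\theta_s$, these extreme entries are attained by fixed scores. The normalization is therefore one rational affine map, independent of $s$.

Undoing that map and deleting the fixed scores recovers the $h_i^\tau$ from the normalized, unordered router. Ratios of their coefficients give $\tau$, and hence $s$. This proves the uniqueness and the field statement in item 2.

If $S\neq\emptyset$, then $n$ is the minimal size, and $S\to\mathcal M(\theta_*)$ is a continuous bijection. Normalization maps $\mathcal M(\theta_*)$ continuously and injectively into the Hausdorff space $(\mathbb R^D)^n/\mathrm S_n$. Since $S$ is compact, item 3 follows. ∎

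## D COMPLEXITY OF LOSSLESS PRUNING

### D.1 Dense Gating

Dense pruning is a constrained form of finding sparse multiples of a polynomial, a problem studied by Giesbrecht et al. (2012). We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey & Johnson, 1979).

Given triples in $\{1,\dots,3p\}$, let $\mathcal V\subset\mathbb Z^{3p}$ consist of their indicator vectors, the unit vectors, and $-\mathbf 1$. Let $g$ be the least length of a nonempty zero-sum sequence from $\mathcal V$. Then $g\ge p+1$, with equality exactly when an exact cover exists. Put
$$M=(p+1)|\mathcal V|,\qquad A=\sum_{v\in\mathcal V}X^v-1,\qquad B=Y_1+\dots+Y_M,$$
where the $Y_l$ are the monomials of $M$ further input coordinates.

**Upper bound.** Take a zero-sum sequence of length $L$ with partial sums $s_j$, and let $H=\sum_jX^{s_j}$. Each negative term of $HA$ cancels against a step of the sequence. So $HA$ is a sum of $L(|\mathcal V|-1)$ monomials.

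Create one constant expert, with zero gate bias, for each monomial of $HA$ and of $HB$, counted with multiplicity. Give the former the value $0$ and the latter the value $1$ in the first output coordinate. All other output coordinates are zero. This model has $L(|\mathcal V|-1+M)$ experts and computes $B/(A+B)$, whichever sequence was used.

The input instance uses the unit vectors followed by $-\mathbf 1$. Its minimal size is at most $g(|\mathcal V|-1+M)$.

**Lower bound.** By Theorem 3.1, a minimal equivalent model has integer gate vectors after translation. The first coordinate of (2) at $x=0$ gives $\widehat P(A+B)=B\widehat Q$ in a Laurent polynomial ring. Since $B$ is irreducible and does not divide $A$, there is $\widehat H\ne0$ with
$$\widehat P=\widehat HB,\qquad\widehat Q=\widehat H(A+B).$$

Let $H_0(X)\ne0$ be the coefficient of a $Y$-monomial of least total degree in $\widehat H$. Then $H_0A$ is the coefficient of that monomial in $\widehat Q$, so it is nonzero with nonnegative coefficients. Since $A(\mathbf 1)>0$, some coefficient of $H_0$ is positive.

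If $H_0$ has a positive coefficient at $s$, nonnegativity of $H_0A$ forces a positive coefficient at some $s-v$ with $v\in\mathcal V$. Iterating produces a cycle, so $H_0$ has at least $g$ exponents.

For each such exponent $s$, the coefficient of $X^s$ in $\widehat P$ is a nonzero multiple of $B$. Its Newton polytope has dimension at least $M-1$, so it has at least $M$ terms. The model therefore has at least $gM$ experts.

Because $(p+1)(|\mathcal V|-1+M)<(p+2)M$, the two bounds decide whether $g=p+1$. This proves item 1 of Theorem 4.1.

### D.2 Sparse Gating

It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $s_i=1$, $s_i+s_j=s_l$ and $s_is_j=1$ has a solution in $[\frac12,2]^d$ (Abrahamsen et al., 2018).

Let $S$ be its solution set. The construction of $\theta_*$ and $n$ takes polynomial time, with $R$ an absolute constant. By Theorem 3.2, $\theta_*$ can be pruned to $n$ experts exactly when $S\ne\emptyset$.

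For the second claim, write the equations as $g_j(s)=0$, and apply the theorem to
$$S'=\big\{(\epsilon,s):\ \epsilon^2=\epsilon,\ s\in[\tfrac12,2]^d,\ (1-\epsilon)(s_i-1)=0\ \forall i,\ \epsilon g_j(s)=0\ \forall j\big\}.$$
The point $(0,\mathbf 1)$ gives an explicit rational minimal model. Its space $\mathcal M\cong S'$ has another point exactly when $S\ne\emptyset$. This proves item 2.

### D.3 Membership

The pruned models in both reductions have zero gate biases, so hardness persists in item 3.

Under dense gating, the connectivity argument of Appendix A.2 applies to a smallest bias-free model. After translation, its router has a polynomial-size description and can be guessed. Equation (3) is then a rational linear system in the experts. The problem is therefore in NP.

Under Top-$K$ gating, guess the real weights of the smaller model. For fixed $K$, there are polynomially many pairs of selected sets, one from each model. Discard the pairs excluded by tie-breaking between identical scores.

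Each remaining pair is selected, up to a null set, on a cone defined by strict linear inequalities. For each pair, either guess multipliers certifying that this cone is empty, or check (2). This uses polynomially many arithmetic operations and comparisons on a real witness, which characterizes membership in $\exists\mathbb R$ (Erickson et al., 2020). ∎
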